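\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{Exact Gain Functions and Total Viewsheds\\ on Integer Grids in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy sensor placement needs, at every step, the total weight visible from each candidate location. With unit weights this is the total viewshed problem of terrain analysis. On a grid with $n$ nodes, processing the viewpoints one at a time takes at least $n^2$ operations. We solve the problem exactly in truly subquadratic time, assuming integer heights of limited size, at most one sensor and one target per node, and lines of sight that may touch obstacles. Up to a factor $n^\eps$, the expected time is $n^{11/6}\Lambda^{1/3}$ for linearly interpolated terrains whose neighboring heights differ by at most $\Lambda\le\sqrt n$. It is $n^{52/27}H^{2/27}$ for urban block terrains with all heights at most $H\le n$, and $n^{52/27}$ for arbitrary three-dimensional voxel scenes. Both height conditions are sharp for methods that accept arbitrary weights and only add them, as ours does: at $\Lambda=\sqrt n$, and at $H=n$, they need $\Omega(n^2/\log^4n)$ additions. Below these thresholds, a whole run of the approximate greedy algorithm for $k$-fold coverage is also subquadratic, for fixed $k$, weights and tolerance.
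\end{abstract}

\section{Introduction}
Cameras, range sensors and high-frequency transmitters are often placed by a greedy (next-best-view) rule. Each new sensor goes where a gain function is largest, and the gain of a location is a weighted count of what it sees. Taus and Tsai \cite{TT} designed such a gain function for multiple coverage and proved an approximation guarantee for it.

The expensive part is evaluating the gain everywhere. Ly and Tsai \cite{LT} count $O(M^{2d})$ operations on a grid with $n=M^d$ nodes. Both papers therefore replace the computation with a neural network, whose predictions carry no guarantee. The same obstacle is known in geographic information systems, where the map of visible areas is called the \emph{total viewshed} \cite{SRBT}.

In this paper, we show that the quadratic cost can be avoided without any approximation. We assume integer heights and at most one sensor and one target per node, and we let lines of sight touch obstacles. The contributions are (i) exact subquadratic algorithms for voxel scenes and for terrains below a height threshold, (ii) a proof that the thresholds are sharp when weights may only be added, and (iii) a subquadratic implementation of a complete greedy run. To our knowledge, no exact $O(n^{2-c})$ algorithm with $c>0$ was known for any of these classes of environments.

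\subsection{Related work}
The region visible from one point of a grid can be computed in linear or nearly linear time in several models \cite{Tsai,vK,HT}. For the total viewshed, fast methods use a fixed set of azimuthal sectors and represent each sector by one line \cite{Stewart,SRBT}. They do not return exact counts. For one-dimensional terrains, Afshani et al.\ \cite{Afshani} compute all counts exactly in $O(n\log^2n)$ time; see also \cite{KSS}. Their setting is planar, with one profile shared by all lines of sight. For two-dimensional terrains, ray shooting \cite{AM} tests all pairs in $O(n^{2+\eps})$ time.

Agarwal, Alon, Aronov and Suri \cite{AAAS} studied representations of visibility graphs by complete bipartite subgraphs. They obtained nearly linear size for the vertices of a simple polygon and a nearly quadratic lower bound for segments in the plane. Our lower bound adapts their use of random sumsets to terrains, and combines it with a counting argument of Mehlhorn and Pippenger \cite{Mehlhorn,Pippenger}.

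Our algorithm uses multi-level range searching \cite{Mat92,Mat93,AE} and two ideas from other areas. One is the simplex lemma of Davenport and Schmidt from Diophantine approximation (see \cite{KTV}). The other is Roth's almost orthogonality of strips \cite{Roth}, a forerunner of the high--low method \cite{GSW}. We prove the forms of these two ideas that we need.

\section{The problem definition}\label{sec:def}
Let $[M]=\{1,\dots,M\}$. The \emph{nodes} are the $n=M^d$ points of $[M]^d$. We consider three classes of obstacle sets in $\R^3$. Each is a union of $O(n)$ convex \emph{pieces}.

\begin{itemize}
\item[(T)] \emph{Interpolated terrains}, $d=2$. Each node $c$ has an integer height $h(c)$. Heights of nodes at distance one differ by at most $\Lambda$, where $\Lambda\ge1$. They are interpolated linearly along the edges of the grid, or along the edges of a triangulation that adds one diagonal to each square. The pieces are the \emph{curtains} $\{(x,y,z):(x,y)\in e,\ z<h(x,y)\}$ of the closed edges $e$.
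\item[(B)] \emph{Block terrains}, $d=2$. Each node $c$ has a height $h(c)\in\{0,\dots,H\}$, where $H\ge1$. The pieces are the open columns $\big(c+(-\frac12,\frac12)^2\big)\times(-\infty,h(c))$. There is no further bound on slopes.
\item[(V)] \emph{Voxel scenes}, $d=3$. The pieces are the open unit cubes centered at an arbitrary set of nodes.
\end{itemize}

Without diagonals, (T) is the standard gridline, or R3, model of viewshed analysis \cite{HT}. With diagonals, it describes visibility above the piecewise linear surface. Class (B) describes flat-roofed buildings, and for $H=1$ it contains all planar occupancy maps.

We are also given a set $\X$ of candidate sensors and a set $\Y$ of targets. Both consist of integer points outside the obstacles. In (V) they are nodes. In (T) and (B), each set has at most one point over each node, so sensors and targets may stand on masts of varying length. Their heights are at most $H$ in (B). In (T), all heights have absolute value $M^{O(1)}$.

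Put $A(p,q)=1$ if the segment from $p\in\X$ to $q\in\Y$ meets no piece, and $A(p,q)=0$ otherwise.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Weighted total visibility:} Given weights $\mu:\Y\to\R$, compute
\[(A\mu)(p)=\sum_{q\in\Y}A(p,q)\mu(q)\qquad\text{for every }p\in\X.\]
\end{minipage}}
\medskip

The total viewshed is the case $\mu\equiv1$. For multiple coverage, let $\mathcal O(q;P)$ count the sensors of $P$ that see $q$. Take $w_1\ge\dots\ge w_k>0$, and put $w_i=0$ for $i>k$. The gain of \cite{TT}, with its integral replaced by a sum over $\Y$, is
\begin{equation}\label{eq:gain}
\mathcal G_k(p,P)=\sum_{q\in\Y}A(p,q)\,w_{\mathcal O(q;P)+1},\qquad p\notin P.
\end{equation}

Arithmetic operations have unit cost, and $\tilde O$ hides powers of $\log n$. Randomness is used only to build range searching structures and never affects correctness.

\section{Methods}
This section states the results and describes the algorithm. All proofs are in Appendix~\ref{app}.

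\subsection{Compressing the visibility matrix}
A \emph{biclique partition} is a family of disjoint products $\X_j\times\Y_j$ whose union is the set of visible pairs. Its \emph{size} is $N=\sum_j(|\X_j|+|\Y_j|)$. It gives $A\mu$ with at most $N$ additions: sum $\mu$ over each $\Y_j$, and add the result to the total of every $p\in\X_j$.

\begin{thm}\label{thm:main}
Fix $\eps>0$. For every instance of Section~\ref{sec:def}, a biclique partition of size $O(n^\eps\mathcal N)$ can be computed in expected time $O(n^\eps\mathcal N)$, where
\[
\mathcal N=\begin{cases}
n^{11/6}\Lambda^{1/3}&\text{in (T), for }\Lambda\le\sqrt n,\\
n^{52/27}H^{2/27}&\text{in (B), for }H\le n,\\
n^{52/27}&\text{in (V).}
\end{cases}
\]
Weighted total visibility is solved exactly within the same bound.
\end{thm}

The time is truly subquadratic whenever $\Lambda\le n^{1/2-c}$ or $H\le n^{1-c}$, respectively, for a fixed $c>0$. Some special cases follow.
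\begin{center}
\begin{tabular}{|l|c|}
\hline
Environment&Exponent of $\mathcal N$\\\hline
Interpolated terrain of bounded slope&$11/6$\\
Planar occupancy map, or voxel scene&$52/27$\\
Block terrain inside an $M\times M\times M$ cube&$53/27$\\\hline
\end{tabular}
\end{center}

\subsection{Views and rules}\label{sec:views}
We divide the directions into cells so narrow that a sensor has only about $m$ targets in each. We then try to describe visibility within a cell by a formula of bounded size. Here $m$ is an integer with $m_0\le m\le\sqrt M$, and $m_0$ is a sufficiently large absolute constant.

\paragraph{Directions.}
For a pair $(p,q)$, let $v\in\Z^d$ be the node of $q$ minus the node of $p$. Call the pair \emph{exceptional} if a coordinate of $v$ vanishes or the largest absolute value is attained twice. The other pairs fall into $O(1)$ classes, which we treat separately. After reflecting and permuting the first $d$ coordinates, we have $v_1>0$, and the \emph{direction} $(v_2,\dots,v_d)/v_1$ lies in $(0,1)^{d-1}$.

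Divide $[0,1)^{d-1}$ into $\Theta(n/m)$ half-open cubes, called \emph{cells}, of side
\[\rho=1\big/\big\lceil(n/m)^{1/(d-1)}\big\rceil\le1/(4M).\]
For a cell $I$ with lower corner $\omega_I$, put
\[B_I=\{v\in\R^d:|v_1|\le M,\ \|(v_2,\dots,v_d)-v_1\omega_I\|_\infty\le\rho M\}.\]
The cell is \emph{exceptional} if $|B_I\cap\Z^d|>60m$, or if $d=2$ and its closure $\bar I$ is not contained in $[1/m,1)$. A pair is also called exceptional if its cell is exceptional or $v_1\le M/m$. All remaining pairs and cells are \emph{ordinary}.

\paragraph{Views.}
Build a balanced binary tree on the abscissae $1,\dots,M$. A tree vertex that splits its range between $b$ and $b+1$ has the \emph{separator} $x=s$, with $s=b$ in (T) and $s=b+\frac12$ otherwise. Every ordinary pair is split by exactly one tree vertex.

A sensor $p$ in the left half of the range defines a \emph{view} $(p,s)$, with the projection
\[\pi(u)=(\alpha,\gamma)=\Big(\frac{y_u-y_p}{x_u-x_p},\frac{z_u-z_p}{x_u-x_p}\Big),\qquad x_u>x_p.\]
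The direction is $\alpha$ when $d=2$ and $(\alpha,\gamma)$ when $d=3$. Each piece contained in $\{x\le s\}$ casts a \emph{shadow}, which is the image of its part in $\{x>x_p\}$. A point $(\alpha,\gamma)$ is \emph{dark} if it lies in a shadow, and \emph{lit} otherwise. In (T) we first repeat the boundary rows $M$ times on each side, so that the rays considered stay over the terrain.

Targets in the right half define views in the same way, after the first $d$ coordinates are reflected. This reflection keeps the direction of a pair. A pair is visible exactly when each member is lit in the other's view. There are $O(n\log n)$ views, and everything we prove for views of sensors holds for views of targets.

The \emph{marked points} of a view are the images of the points of $\X\cup\Y$ and of the vertices of the pieces. We access the environment through four queries.
\begin{itemize}
\item[(Q0)] Decide whether a given pair is visible.
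\item[(Q1)] In a view, return a shadow containing a given point, or report that the point is lit.
\item[(Q2)] In a view of class (B) or (V), decide whether some shadow meets a given closed axis-parallel rectangle, and whether some shadow contains it.
\item[(Q3)] In a view, return two distinct marked points of such a rectangle, or all of them if there are fewer.
\end{itemize}
Rectangles may be degenerate. In (Q1)--(Q3), directions lie in the closure of an ordinary cell.

\paragraph{Rules.}
A \emph{record} consists of a view and an ordinary cell. Every ordinary pair thus has two records. A \emph{rule} for a record is a Boolean formula of bounded size that compares $\alpha$ and $\gamma$ with constants. For each ordinary pair having that record, it must say correctly whether the other member of the pair is lit.

\begin{algorithm}[H]
\caption{Compressing the visibility matrix}\label{alg}
\begin{algorithmic}
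\State build the structures for (Q0)--(Q3)
\State for every record, find a rule or declare failure
\State use (Q0) on all exceptional pairs and all pairs with a failed record
\State group the other records by separator, cell and thin tube in that direction
\State turn the rules of each group into bicliques by range searching
\end{algorithmic}
\end{algorithm}

\begin{prop}[Reduction to rules]\label{prop:reduce}
Suppose a procedure spends $\tilde O(1)$ queries and operations on each record, and finds a rule for all but $\tilde O(n^2/m^2)$ records. Then Algorithm~\ref{alg} computes a biclique partition, with size and expected time $O(n^{2+\eps}/m^{2/3})$.
\end{prop}

\subsection{Grazing lines of sight}
On a terrain, almost all lines of sight may pass extremely close to obstacles, so we cannot afford to test the close cases one by one. Integer heights resolve this difficulty. Put
\[\theta=\frac1{10mM}.\]
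A \emph{bracket} for a record with cell $I$ is a rectangle $\bar I\times[\gamma_0,\gamma_1]$ with $\gamma_1-\gamma_0\le\theta$, whose bottom side is dark and whose top side is lit.

\begin{prop}[Brackets give rules]\label{prop:bracket}
In classes (T) and (B), the marked points of a bracket lie on one line, and the lit ones are consecutive on it. Given a bracket, a rule can be found with $O(\log n)$ queries and operations.
\end{prop}

In (T) the horizon is $\Lambda$-Lipschitz, so every record has a bracket once $m^2\le M/(40\Lambda)$.

\subsection{Vertical walls}
In (B) the horizon jumps, and brackets need not exist. We will show that many jumps in a narrow range of directions force a lit ray to pass next to many much taller columns. The next proposition says that this is rare.

Group consecutive cells into \emph{windows} of length between $1/(4M)$ and $1/(2M)$, except that the last may be shorter. Fix $\Delta>0$. For a point $(\alpha,\gamma)$ in a view $(p,s)$, write
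\[y(x)=y_p+\alpha(x-x_p),\qquad z(x)=z_p+\gamma(x-x_p).\]
A node $c$ is a \emph{tall neighbor} of this ray if
\[x_p<x_c<s,\qquad|y_c-y(x_c)|\le2,\qquad h(c)\ge z(x_c)+\Delta.\]
For a window $W$, let $\kappa(p,W)$ be the largest number of tall neighbors of a lit ray with $\alpha\in W$.

\begin{prop}[Few tall neighbors]\label{prop:tall}
In class (B), summing over all windows and the sensor views on one level of the tree gives
\[\sum_{p,W}\kappa(p,W)^2=O\big(M^4(1+H/\Delta)\log^3M\big).\]
\end{prop}

Together, these facts supply the procedure required by Proposition~\ref{prop:reduce}.

\begin{prop}[Most records have rules]\label{prop:rules}
The hypothesis of Proposition~\ref{prop:reduce} holds with $m=\lfloor\sqrt{M/(40\Lambda)}\rfloor$ in (T), with $m=\lfloor(M^2/H)^{1/9}\rfloor$ in (B), and with $m=\lfloor M^{1/3}\rfloor$ in (V), provided that $m\ge m_0$.
\end{prop}

\subsection{The greedy algorithm}
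The partition does not depend on the weights, so it serves every greedy step. With the decreasing thresholds of Badanidiyuru and Vondr\'ak \cite{BV}, the running time also becomes independent of the number of sensors placed.

\begin{cor}\label{cor:greedy}
Let $0<\eta<1$. Given a biclique partition of size $N$, we can select distinct sensors until all gains \eqref{eq:gain} vanish, each with at least $1-\eta$ times the largest current gain, in total time
\[O\Big((N+n)\big(k+\eta^{-1}\log(2nw_1/w_k)\big)\Big).\]
\end{cor}

The guarantee in \cite[Theorem 3.1]{TT} uses only this property of the choices, so it holds for every prefix of the sequence.

\section{Sharpness of the height conditions}
An \emph{addition circuit} has the weights $\mu(q)$ as inputs, and each gate adds two earlier values. The circuit may depend on the environment in any way. A biclique partition of size $N$ gives an addition circuit for $A\mu$ with at most $N$ gates.

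\begin{thm}\label{thm:lower}
For every sufficiently large $\Lambda\le\sqrt n$, some instance of (T) requires addition circuits with $\Omega(\Lambda^4/\log^4\Lambda)$ gates. This holds with or without diagonals. For every sufficiently large $H\le n$, some instance of (B) requires $\Omega(H^2/\log^4H)$ gates.
\end{thm}

Take $\Lambda=n^a$ and $H=n^b$ with fixed $a,b\ge0$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, all instances of (T) have truly subquadratic addition circuits if and only if $a<1/2$. The same holds for (B) if and only if $b<1$.

\section{Conclusion}
Exact gain functions and total viewsheds can be computed in truly subquadratic time on voxel scenes, and on integer terrains up to a height threshold that is sharp for addition circuits.

The results are asymptotic. We have not implemented the algorithm, and we do not claim that its exponents are optimal. The lower bound does not cover algorithms that subtract, or that handle only unit weights. The proofs for terrains use the convention that touching an obstacle is allowed.

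On a terrain, using $L$ targets over each node multiplies our bounds by $L$. We therefore do not improve on $M^4$ for the experiments of \cite{TT}, which pair $M^2$ ground sensors with the whole volume of air above the map. Full volumes are covered by class (V), where the saving is relative to $M^6$ pairs. Exact integration over the air columns in $O(M^{4-c})$ time remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Tools and queries}
We use two published results. Consider objects that each carry a bounded number of points in the plane. A \emph{planar query} is a Boolean formula of bounded size in conditions of the form ``the $i$th point lies in this open or closed half-plane''.

\begin{fact}[Multi-level range searching \cite{Mat92,Mat93,AM,AE}]\label{fact:range}
For $a$ objects and $1\le\tau\le\sqrt a$, one can build a structure with canonical subsets of total size $O(a^{2+\eps}/\tau^2)$, in expected time of the same order. In $O(\tau a^\eps)$ time, it returns the objects satisfying a planar query as a disjoint union of $O(\tau a^\eps)$ canonical subsets.

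Suppose each object also carries a point of $\R^4$. Within the same bounds, one can find an object that satisfies a planar query and has this point in a query half-space, or report that none exists.
\end{fact}

The second part uses half-space emptiness in $\R^4$ as the last level. It has the same trade-off as half-plane range searching.

\begin{fact}[Blichfeldt \cite{Bl}]\label{fact:bl}
Let a lattice in $\R^j$ have determinant $\delta$. If its points in a convex body $B$ affinely span $\R^j$, then their number is at most $j!\operatorname{vol}(B)/\delta+j$.
\end{fact}

\begin{lem}\label{lem:queries}
For $1\le\tau\le\sqrt n$, after $O(n^{2+\eps}/\tau^2)$ expected preprocessing time, each of (Q0)--(Q3) takes $O(\tau n^\eps)$ time.
\end{lem}

\begin{proof}
We reduce each query to Fact~\ref{fact:range} on $O(n)$ objects. Queries (Q0) and (Q1) ask for a piece meeting a segment. In (Q1) the segment runs from $p$ to the separator, and restricting the pieces to $\{x\le s\}$ is a half-plane condition.

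For a column or cube, each coordinate confines the parameter of the segment to an interval. These three intervals and $[0,1]$ have a common point exactly when every two of them do. Each resulting comparison is linear in at most two coordinates of the box. This is a planar query.

In (T), vertical segments between sensors and targets are always visible. For our other segments, it suffices to examine edges that are not parallel to the segment in horizontal projection. Indeed, if the segment passes below a parallel edge, it passes below one of its endpoints, and that node also lies on a nonparallel edge. Treat the four planar edge directions separately. Crossing in projection is a planar query. For a segment $u+tv$ and a lifted edge from $c$ to $c+e$, passing below is then decided by the sign of $\det(v,e,c-u)$. As $e_1,e_2$ are fixed, this is an affine function of $(e\times c,e_3)\in\R^4$.

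In (Q2), only boxes centered at abscissae greater than $x_p$ matter, apart from the column under $p$, which we check directly. A shadow is an open convex polygon. It contains the rectangle $R$ exactly when it contains the corners of $R$, which is a conjunction of segment conditions. It misses $R$ exactly when the two are weakly separated by an axis-parallel line through a corner of $R$, or by the line through a side of the shadow. Each such line is the image of a plane through $p$ parallel to a coordinate axis. In projection along that axis, the test compares corners of the box with the lines through $p$ given by the corners of $R$. Comparing the coordinates of the box with those of $p$ determines which of its edges bound the shadow. So this is also a planar query.

Finally, $\pi(u)\in R$ is a conjunction of half-plane conditions on $(x_u,y_u)$ and $(x_u,z_u)$. Excluding one known image leaves a planar query. This gives (Q3).
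\end{proof}

\subsection{Reduction to rules}
\begin{lem}\label{lem:exc}
There are $O(n^2/m)$ exceptional pairs, and they can be listed in $\tilde O(n^2/m)$ time.
\end{lem}

\begin{proof}
Each $B_I$ can be scanned in $O(M)$ time, so it suffices to show that $O(n/m)$ difference vectors are exceptional. This is immediate for every condition except $|B_I\cap\Z^d|>60m$.

The body $B_I$ lies in $[-2M,2M]^d$ and has volume at most $2^dm$. If it has more than $60m$ integer points, then by Fact~\ref{fact:bl} they span a proper linear subspace.

If they span a line, they are multiples of a primitive vector $u$ with $\|u\|=O(M/m)$. The number of nonzero integer points of $[-2M,2M]^d$ on all such lines is
\[\sum_uO(M/\|u\|)=O\big(M(M/m)^{d-1}\big)=O(n/m).\]

Otherwise $d=3$, and they span a plane with primitive normal $\nu$. The lattice in this plane has determinant $\|\nu\|$. The section of $B_I$ by the plane has diameter $O(M)$. It has inradius $O(\rho M)$, since every disk has a diameter on which $v_1$ is constant. Its area is thus $O(\rho M^2)$, and Fact~\ref{fact:bl} gives $\|\nu\|=O(\rho M^2/m)$. By the same fact, the plane has $O(M^2/\|\nu\|)$ integer points in $[-2M,2M]^3$. Summing over $\nu$ gives $O(M^2(\rho M^2/m)^2)=O(n/m)$.
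\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Use Lemma~\ref{lem:queries} with $\tau=m^{1/3}$, and run the procedure on all $\tilde O(n^2/m)$ records. A record belongs to at most $60m$ pairs. Hence $\tilde O(n^2/m)$ pairs are exceptional or have a failed record. Test each of them once, and output the visible ones as singleton bicliques. So far the cost is $O(n^{2+\eps}/m^{2/3})$, after adjusting $\eps$.

Now fix a separator and an ordinary cell $I$. Put each successful record, whose viewpoint has node $u$, into the bucket
\[\Big\lfloor\big((u_2,\dots,u_d)-u_1\omega_I\big)/(\rho M)\Big\rfloor\in\Z^{d-1}.\]
Two nodes in one bucket differ by a vector of $B_I$, so a bucket has $O(m)$ records. The members of a pair with direction in $I$ lie in buckets whose indices differ by at most one in each coordinate. Form a subproblem from the sensors of one bucket and the targets of each such nearby bucket. Split it further according to the $O(1)$ possible shapes of the targets' rules. Every record occurs in $O(1)$ subproblems.

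In a subproblem we want the pairs that have $x_q-x_p>M/m$, have direction in $I$, and satisfy both rules. For fixed $p$, this is a planar query on the targets. To see this, consider a comparison such as $z_q-z_p>c(x_q-x_p)$. If $c$ does not depend on $q$, it is a half-plane condition on $(x_q,z_q)$. If $c$ comes from the rule of $q$, it is a half-plane condition on $(c,z_q-cx_q)$.

Suppose the subproblem has $a=O(m)$ records. Pad the targets to $a$ objects, apply Fact~\ref{fact:range} with $\tau=a^{1/3}$, and query with each sensor. Pair each canonical subset with the sensors whose answers use it. This partitions the wanted pairs into bicliques, with size and time $O(a^{4/3+\eps})=O(am^{1/3+\eps})$. Summing over the subproblems proves the bound.
\end{proof}

\subsection{Brackets give rules}
We first describe the shadows of a terrain. Over $0<\alpha<1$, each shadow has the form
\begin{equation}\label{eq:shadow}
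S=\{(\alpha,\gamma):\alpha\in J_S,\ \gamma<f_S(\alpha)\},
\end{equation}
where $J_S$ is an interval and $f_S$ is concave and piecewise linear. Moreover, \emph{every breakpoint or end of the graph of $f_S$ with $0<\alpha<1$ is a marked point}.

For a curtain, the graph is the image of its top edge. This image is not vertical, because no grid edge or diagonal has planar slope in $(0,1)$. Its ends over $(0,1)$ are images of vertices.

For a column with center $(x_p+i,y_p+j)$ and height $z_p+e$, the ray $p+t(1,\alpha,\gamma)$ is over the base when $t_-<t<t_+$, where
\[t_-=\max\{0,\,i-\tfrac12,\,(j-\tfrac12)/\alpha\},\qquad t_+=\min\{i+\tfrac12,\,(j+\tfrac12)/\alpha\}.\]
Therefore
\begin{equation}\label{eq:column}
f_S=e/t_-\quad\text{if }e>0,\qquad f_S=e/t_+\quad\text{if }e\le0.
\end{equation}
The case $0=t_-<t_+$ occurs only for the column under $p$, which has $e\le0$. So $f_S=\min\{c_1,c_2\alpha\}$, with one term possibly absent. Breakpoints and ends are images of top corners. Here $J_S$ is open, and it has length at least $1/M$ before it is restricted to $(0,1)$.

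\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
Let $R$ be the bracket. By \eqref{eq:shadow}, points below $R$ are dark and points above $R$ are lit. It remains to classify the marked points in $R$.

A marked point has the form $(b/a,c/a)$ with integers $a,b,c$ and $1\le a\le2M$. Two distinct marked points are thus at distance at least $1/(4M^2)$. By the determinant formula, three noncollinear ones span a triangle of area at least $1/(16M^3)$. A triangle in $R$ has area at most $\rho\theta/2\le1/(20M^3)$. Hence the marked points of $R$ are collinear.

Apply (Q3). If there is at most one marked point, test it with (Q1). Otherwise we obtain their line, which meets $R$ in a segment $\sigma$.

We claim that every shadow $S$ meeting $\sigma$ contains an endpoint of $\sigma$. If $\sigma$ is vertical, $S$ contains the lower endpoint. Otherwise $\sigma$ is the graph of an affine function $\ell$ on an interval $[a,b]$. Extend $f_S$ continuously to $\bar J_S\cap[a,b]$. On this interval $f_S-\ell$ has a positive maximum. It is attained at some $\alpha^*$ which is a breakpoint, an end of $J_S$, or one of $a,b$. As the top of $R$ is lit,
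\[\gamma_0\le\ell(\alpha^*)<f_S(\alpha^*)\le\gamma_1.\]
So $(\alpha^*,f_S(\alpha^*))$ lies in $R\setminus\sigma$ and cannot be marked. Thus $\alpha^*$ is neither a breakpoint nor an end of $J_S$. It follows that $\alpha^*\in\{a,b\}\cap J_S$, which proves the claim.

Shadows are convex, so each covers an initial or a final part of $\sigma$. The lit part of $\sigma$ is therefore an interval.

We locate this interval by bisection. If the midpoint of the undecided part is dark, (Q1) returns a shadow. Checking which endpoint of $\sigma$ it contains shows that one half is dark. Once a lit point is found, bisect separately on its two sides. After $O(\log n)$ queries, at most two undecided segments remain, each shorter than $1/(4M^2)$. Each holds at most one marked point, which we find by (Q3) and test by (Q1). For marked points of $R$, membership in a subsegment of $\sigma$ is decided by comparing one coordinate with two constants. This gives the rule.
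\end{proof}

\subsection{Few tall neighbors}
\begin{proof}[Proof of Proposition~\ref{prop:tall}]
Let $\psi=\mathbf1_{[-3,3]}-12\cdot\mathbf1_{[-1/4,1/4]}$, which has integral zero. For a set $K$ of nodes, put
\[E_K(\alpha,\beta)=\sum_{c\in K}\psi(y_c-\alpha x_c-\beta).\]
We first show that
\begin{equation}\label{eq:L2}
\int_{-2}^2\int_\R E_K^2\,d\beta\,d\alpha=O(|K|\log M).
\end{equation}
The function $\Phi(u)=\int\psi(u+\beta)\psi(\beta)\,d\beta$ is bounded, is supported in $[-6,6]$, and has integral zero. Two nodes with difference $(i,j)$ contribute $\int_{-2}^2\Phi(j-\alpha i)\,d\alpha$ to the left side. For $i=0$ this is $O(1)$, and it vanishes unless $|j|\le6$. For $i\ne0$ it equals
\[\frac1{|i|}\int_{j-2|i|}^{j+2|i|}\Phi.\]
This is $O(1/|i|)$, and it vanishes unless a limit of integration lies in $[-6,6]$. For each $i$, that leaves $O(1)$ values of $j$. Summing proves \eqref{eq:L2}.

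A \emph{basic set} consists of the nodes with a given value of $\lfloor h/\Delta\rfloor$ and with abscissa in a given dyadic interval of length at most $M$. Each node lies in $O(\log M)$ basic sets. Let $F$ be the sum of $E_K^2$ over the basic sets. By \eqref{eq:L2}, its integral over $[-2,2]\times\R$ is $O(M^2\log^2M)$.

Fix $p$ and $W$ with $\kappa(p,W)>0$, and take a lit ray $(\alpha,\gamma)$ attaining this value. Put
\[K^*=\{c:x_p<x_c<s,\ \Delta\lfloor h(c)/\Delta\rfloor>z(x_c)\}.\]
This set contains all tall neighbors. For each value of $\lfloor h/\Delta\rfloor$, its conditions confine $x_c$ to an interval. So $K^*$ is a disjoint union of $O((1+H/\Delta)\log M)$ basic sets.

Every $c\in K^*$ has $h(c)>z(x_c)$. As the ray is lit, this forces $|y_c-y(x_c)|\ge\frac12$. Consider the parallelogram
\[\Pi_{p,W}=\Big\{(\alpha',\beta'):|\alpha'-\alpha|\le\tfrac1{10M},\ |\alpha'x_p+\beta'-y_p|\le\tfrac1{10}\Big\},\]
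which has area $1/(25M)$. Its lines stay within $1/5$ of $y(x)$ on $[1,M]$. Hence, on $\Pi_{p,W}$, no node contributes negatively to $E_{K^*}$, and each tall neighbor contributes one. By Cauchy--Schwarz,
\[\kappa(p,W)^2\le E_{K^*}^2\le O\big((1+H/\Delta)\log M\big)\,F\qquad\text{on }\Pi_{p,W}.\]
A point $(\alpha',\beta')$ lies in $O(M)$ of these parallelograms, since it allows $O(1)$ windows and at most one sensor per abscissa. Integrate over $\Pi_{p,W}$, divide by its area, and sum over $p$ and $W$. This gives the stated bound.
\end{proof}

\subsection{Most records have rules}
\begin{proof}[Proof of Proposition~\ref{prop:rules} for (T)]
If $s=x_p$, everything is lit. Otherwise a point is dark exactly when $\gamma<g(\alpha)$, where $g(\alpha)$ is the supremum of
\begin{equation}\label{eq:horizon}
\frac{h(x_p+t,\,y_p+\alpha t)-z_p}{t}
\end{equation}
over the $t\in(0,s-x_p]$ at which the ray is over an edge. We claim that $g$ is $\Lambda$-Lipschitz on $(0,1)$.

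For a triangulation, extend $h$ linearly over the triangles. The supremum may then be taken over all $t\in(0,s-x_p]$. Every triangle has an edge parallel to the $y$-axis, so $|\partial_yh|\le\Lambda$. Thus \eqref{eq:horizon} is $\Lambda$-Lipschitz in $\alpha$ for each $t$, and the claim follows.

Without diagonals, the same bound holds for the terms with integer $t$. The other terms have $t=j/\alpha>1$ for an integer $j$. Such a term enters the range at the integer $t=s-x_p$, so $g$ is continuous and piecewise linear. Suppose such a term attains $g$ at a noninteger $t$, on an edge along which $h$ has slope $b$. Its derivative in $\alpha$ is $(g-b)/\alpha$. The ray $(\alpha,g)$ touches this edge at $t$ and is not below the terrain at $t'\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Hence
\[g\,(t'-t)\ge b\,(t'-t)-\Lambda\alpha|t'-t|\]
for both values of $t'$. This gives $|g-b|\le\Lambda\alpha$ and proves the claim.

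Since $|g|\le M^{O(1)}$, bisection with $O(\log n)$ queries (Q1) finds $\gamma^*$ with $|\gamma^*-g(\omega_I)|<\Lambda\rho$. The rectangle $\bar I\times[\gamma^*-2\Lambda\rho,\gamma^*+2\Lambda\rho]$ has a dark bottom and a lit top. Its height is at most $4\Lambda m/M^2\le\theta$. By Proposition~\ref{prop:bracket}, no record fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules} for (B)]
The choice of $m$ gives $Hm^9\le M^2$ and $m^4\le M$. Put
\[\Gamma=\frac{2Hm}M,\qquad\lambda=\Gamma m,\qquad r_0=\frac M{m^2},\qquad\Delta=\frac M{4000m^5}.\]
For $m\ge m_0$ we have
\begin{equation}\label{eq:param}
\theta<\frac\Gamma2,\qquad\lambda\rho<\frac\theta2,\qquad\frac\lambda M\le\frac{r_0\theta}8,\qquad\frac\Gamma2\le\Delta=\frac{r_0^2\theta}{400},\qquad r_0\ge100.
\end{equation}
Here we used $\lambda\rho\le2/(m^6M)$, $\lambda/M\le2/m^7$ and $\Gamma/2\le M/m^8$.

Ordinary pairs have $|\gamma|\le\Gamma/2$. Let $\bar f_S$ be $f_S$ truncated to $[-\Gamma,\Gamma]$. Since $f_S=\min\{c_1,c_2\alpha\}$, the function $\bar f_S$ is $\lambda$-Lipschitz on $J_S\cap[1/m,1)$. Let $g(I)$ be the supremum of $\bar f_S$ on $J_S\cap\bar I$ over all shadows, or $-\Gamma$ if these sets are all empty. If $g(I)<\Gamma$, then every point over $\bar I$ with $\gamma\ge g(I)$ is lit.

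\emph{The procedure.} By bisection with (Q2), find $\gamma_1\le\Gamma$ with $g(I)\le\gamma_1\le g(I)+\theta/2$. Then use the first case that applies.
\begin{enumerate}
\item If $\gamma_1<-\Gamma/2$, return the rule ``lit''.
\item If no single shadow contains $\bar I\times\{\gamma_1-\theta\}$, fail.
\item If $\gamma_1=\Gamma$, return the rule ``dark''.
\item Otherwise $\bar I\times[\gamma_1-\theta,\gamma_1]$ is a bracket. Apply Proposition~\ref{prop:bracket}.
\end{enumerate}

\emph{A failure is a jump of the horizon.} Suppose the procedure fails on $I$. Then $g(I)-\theta/2>-\Gamma$, and for every shadow $S$,
\begin{equation}\label{eq:fail}
J_S\supseteq\bar I\quad\Longrightarrow\quad\min_{\bar I}\bar f_S\le g(I)-\theta/2.
\end{equation}
Choose a shadow $S_I$ whose supremum is $g(I)$. Since $\lambda\rho<\theta/2$, \eqref{eq:fail} shows that $J_{S_I}$ does not contain $\bar I$. It meets $\bar I$, so it has an endpoint there. We count the failures for which this is a right endpoint. Left endpoints are counted in the same way, with the order of the cells reversed.

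\emph{Many failures give many tall neighbors.} Fix a view and a window $W$. Let $I_1,\dots,I_r$ be its failures of this type, from left to right. Write $S_j=S_{I_j}$ and $g_j=g(I_j)$. The interval $J_{S_j}$ is longer than $W$, so it contains $\bar I_1,\dots,\bar I_{j-1}$. In particular, the $S_j$ are distinct. Applying \eqref{eq:fail} to $I_j$ and $S_{j+1}$ gives
\[g_{j+1}\le g_j-\theta/2+\lambda\operatorname{diam}(I_j\cup I_{j+1}).\]
These diameters sum to at most $2|W|\le1/M$. Suppose that $r\ge r_0$. Then for $j\le r/2$,
\[g_j-g_r\ge r\theta/4-\lambda/M\ge r\theta/8.\]
In particular $g_r<\Gamma$. Fix $\alpha\in I_r$. The ray $(\alpha,g_r)$ is lit.

The base of the column $c$ casting $S_j$ is crossed by a ray with direction in $\bar W$. Its center therefore satisfies $|y_c-y(x_c)|\le3/2$ for our lit ray, and at most four of these columns share an abscissa. So, among the columns with $j\le r/2$, at least
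\[(r/2-1)-4(r/20+1)\ge r/4\]
have $i=x_c-x_p\ge r/20$. For each of them, $g_j>-\Gamma$ and \eqref{eq:column} give $h(c)-z_p\ge g_jt$ for some $t$ with $|t-i|\le\frac12$. Then $t\ge r/25$, and by \eqref{eq:param},
\[h(c)-z(x_c)\ge(g_j-g_r)t-\frac\Gamma2\ge\frac{r^2\theta}{200}-\frac\Gamma2\ge\Delta.\]
These columns are tall neighbors, so $r\le4\kappa(p,W)$.

\emph{The count.} In all cases, $r\le r_0+16\kappa(p,W)^2/r_0$. One level of the tree has $O(M^3)$ pairs $(p,W)$. By Proposition~\ref{prop:tall}, its number of failures is
\[O(M^3r_0)+\tilde O\Big(\frac{M^4(1+H/\Delta)}{r_0}\Big)=\tilde O\Big(\frac{M^4}{m^2}+M^3m^2+M^2Hm^7\Big)=\tilde O\Big(\frac{n^2}{m^2}\Big).\]
Summing over the $O(\log n)$ levels, for sensors and targets, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules} for (V)]
Here $\rho\le1/(mM)$. Return ``lit'' if no shadow meets $\bar I$, return ``dark'' if one shadow contains $\bar I$, and fail otherwise.

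Suppose $I$ fails, and take a dark point $u\in\bar I$. A section of a cube by the plane $x=x_p+t$, with $0<t\le M$, projects to an open axis-parallel square of side $1/t\ge1/M$. So $u$ lies in such a square inside one shadow. Choose $e\in\{\pm1\}^2$ pointing from $u$ toward the center of the square in each coordinate. The square contains $u+(e_1a_1,e_2a_2)$ whenever $0\le a_1,a_2<1/(2M)$. It therefore contains $\bar I+j\rho e$ for all integers $1\le j\le m/2-2$, and none of these cells fails.

Failures with the same $e$ are thus $\Omega(m)$ cells apart along each diagonal in direction $e$. A view has $O(\rho^{-2}/m+\rho^{-1})=O(n/m^2)$ failures, and there are $O(n\log n)$ views.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $m$ as in Proposition~\ref{prop:rules}. If $m<m_0$, then $\mathcal N=\Omega(n^2)$, and we test all pairs using Lemma~\ref{lem:queries} with $\tau=1$. Otherwise apply Proposition~\ref{prop:reduce}. In each class, $n^2/m^{2/3}=O(\mathcal N)$.
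\end{proof}

\subsection{The greedy algorithm}
\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
For each biclique, store the total current weight of its targets and a linked list of those seen fewer than $k$ times. The gain of a sensor is the sum of the totals of its bicliques. When a sensor is selected, traverse their lists and update each target found, in all bicliques containing it. Each target is updated at most $k$ times, so all updates cost $O(k(N+n))$.

Start with the threshold $\zeta=nw_1$. Pass through the unused sensors, and select each one whose gain at that moment is at least $\zeta$. Then multiply $\zeta$ by $1-\eta$ and repeat. Gains never increase, and after a pass they are all below its threshold. Each selection is therefore within a factor $1-\eta$ of the best. After a pass with $\zeta\le w_k$, all gains vanish. There are $O(\eta^{-1}\log(2nw_1/w_k))$ passes, each costing $O(N+n)$ apart from the updates.
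\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be large and $D=100L$. Choose $C\subseteq[2L]^2$ by including each point independently with probability $\frac12$. The nodes $c_a=2a+(20L,10L)$ with $a\in C$ are called \emph{needles}. Sensors $p_u$ stand over the nodes $4u$, for $u\in[L]^2$. Targets $q_v$, for $v\in[L]^2$, are placed below. Everything lies over $[44L]^2$, and all segments $p_uq_v$ have planar slope in $(0,1)$.

\emph{Class (T).} Put $q_v$ over $4v+(40L,20L)$. Give height $D$ to the nodes of the sensors and targets, height $D+1$ to the needles, and height $0$ to all other nodes. Sensors and targets are at height $D$.

The terrain exceeds $D$ only within $\ell_\infty$-distance $1/(D+1)$ of a needle. The projection of a line $p_uq_v$ either passes through a given node or misses it by at least $1/(44L)>2/(D+1)$ in the $y$-direction. So the segment is blocked exactly when it passes over a needle.

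Its midpoint lies over $c_{u+v}$. Call $(u,v)$ \emph{simple} if $v-u+(10L,5L)$ is primitive. For a simple pair, the only other interior nodes under the segment are at one and three quarters of its length. Their abscissae are outside $[20L,24L]$, so they are not needles.

\emph{Class (B).} Put $q_v$ over $4v+(40L-1,20L-1)$. Let $h(c)=D(x_c+y_c-1)$, increased by one at the needles. Put the sensors and targets on the plane $z=D(x+y)$.

Only the columns of needles meet this plane. In coordinates $x',y'$ centered at the corner $c-(\frac12,\frac12)$, such a column meets it over the triangle $x',y'>0$, $x'+y'<1/D$. The projection of a line $p_uq_v$ either passes through the corner and enters the triangle, or misses the corner by at least $1/(88L)>1/D$ in the $y$-direction and avoids the triangle.

The midpoint lies over the corner of $c_{u+v}$. Call $(u,v)$ simple if $4(v-u)+(40L-1,20L-1)$ is primitive. The segment of a simple pair passes over no other corner.

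\emph{The visibility matrix.} In both classes, visibility implies $u+v\notin C$, and for simple pairs the converse holds. By M\"obius inversion, each $u$ lies in $(c+o(1))L^2$ simple pairs, where $c=6/\pi^2$ in (T) and $c=8/\pi^2$ in (B). So with probability bounded away from zero, there are $\Omega(L^4)$ visible pairs.

Let $\ell=\lceil5\log_2L\rceil$. Suppose that $\ell$ sensors, with index set $U$, all see the same $\ell^3$ targets. Greedily select $\ell$ of the target indices so that no difference of two of them lies in $U-U$. This is possible because each selection excludes at most $\ell^2$ indices. Their $\ell^2$ sums with $U$ are distinct, and all avoid $C$. The probability that such sets exist is at most $L^{4\ell}2^{-\ell^2}=o(1)$. Fix $C$ for which $A$ has $\Omega(L^4)$ ones and no all-ones $\ell\times\ell^3$ submatrix.

\emph{Counting wires.} Take an addition circuit for $A\mu$, and join each nonzero output to a sink of its own by a new wire. A path from input $q$ to sink $p$ exists exactly when $A(p,q)=1$. Choose one path for each visible pair. Charge the pair to the last wire on the path whose tail is reached by fewer than $\ell^3$ inputs.

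The head of that wire is either a sink or is reached by at least $\ell^3$ inputs. In both cases it reaches fewer than $\ell$ sinks. So each wire is charged at most $\ell^4$ times. The circuit therefore has $\Omega(L^4/\ell^4)$ wires. Only $O(L^2)$ of them are new, so it has $\Omega(L^4/\log^4L)$ gates.

Finally, take $L=\lfloor(\Lambda-1)/100\rfloor$ in (T) and $L=\lfloor\sqrt H/100\rfloor$ in (B). The height conditions hold, and $44L\le M$. Give height $0$ to the rest of the grid.
\end{proof}

\end{document}
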